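\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\DA}{\Delta_A}
\newcommand{\Dy}{\Delta_y}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hn}{\widehat{\nu}}
\newcommand{\xs}{x^{\star}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal robustness in sparse linear regression\\ with quantized data via linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When predictors and measurements are both quantized, the known error bounds for sparse linear regression either do not improve with the number $m$ of measurements or decay as $m^{-1/2}$. We determine the optimal error for Gaussian predictors, up to constants. For a $k$-sparse $\alpha\in\R^n$ and quantization errors bounded by $\DA$ and $\Dy$, it is $\Dy s/m+\sqrt{\sigma(\sigma+\Dy)s/m}$, where $s=k\log(en/k)$ and $\sigma=\DA\|\alpha\|_2$. One linear program, followed by a calibration step, attains this error from $m\gtrsim s$ measurements. It does so for a class of sub-Gaussian predictors and for arbitrary monotone quantizers, without dithering or sign information.
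\end{abstract}

\section{Introduction}
Sparsity makes it possible to estimate a vector from fewer linear measurements than unknowns. If $\alpha\in\R^n$ has $k$ non-zero entries and $A\in\R^{m,n}$ is a suitable random matrix, then $\ell_1$ minimization recovers $\alpha$ from $y=A\alpha$ once $m$ is of order $k\log(en/k)$ \cite{FR}. In a digital system, the data reach the decoder after quantization, and the question becomes how small the recovery error can be.

The case where only $y$ is quantized has been widely studied. An $\ell_\infty$ constraint on the residual yields an error proportional to the quantization step \cite{DE}. With random dithering, the error also decreases with $m$. Up to logarithms, the rate $m^{-1/4}$ is proved for consistent basis pursuit in \cite{Mos}, the rate $m^{-1/3}$ for a piecewise linear loss in \cite{Jung}, and the optimal rate $m^{-1}$ for projected gradient descent in \cite{CY}. All these methods use the exact matrix $A$.

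Cerone, Fosson and Regruto \cite{CFR} consider the case where $A$ is quantized too, and propose a linear programming (LP) decoder for vectors with known signs. Their main theorem bounds its $\ell_1$ error under a coherence condition. Such a condition requires $m$ to be at least of order $k^2$. Moreover, if the entries of $A$ have unit variance, the bound is at least of order $k\Dy$, however large $m$ is.

Bounds that decrease with $m$ are known for related models. For additive errors in $A$, worst-case guarantees are given in \cite{RT}, and $\ell_2$ errors of order $(1+\|\alpha\|_2)\sqrt{k\log n/m}$ are obtained for random errors in \cite{LW,BRT}. The closest results to ours are those of Chen, Ng and Wang \cite{CNW} and of Hill and Slawski \cite{HS}, who quantize both predictors and measurements, with dithering. Their bounds also decay as $m^{-1/2}$. Thus, as the matrix becomes exact, none of these results approaches the rate $m^{-1}$.

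In this paper we close this gap. Let $\DA$ and $\Dy$ bound the quantization errors on the entries of $A$ and $y$, and let $s=k\log(en/k)$ and $\sigma=\DA\|\alpha\|_2$. We show that the optimal $\ell_2$ error is of order
\begin{equation}\label{eq:regimes}
\begin{cases}
\Dy\, s/m & \text{if } \sigma\le \Dy s/m,\\
\sqrt{\sigma\Dy\, s/m} & \text{if } \Dy s/m\le\sigma\le\Dy,\\
\sigma\sqrt{s/m} & \text{if } \sigma\ge\Dy,
\end{cases}
\end{equation}
and that the optimal $\ell_1$ error is $\sqrt k$ times larger. The upper bound needs only $m\gtrsim s$, and has a version that is uniform over $\alpha$. The lower bound holds for every decoder. For comparison, generic sub-Gaussian noise of the same size as the two quantization errors leads to the error $(\sigma+\Dy)\sqrt{s/m}$, which exceeds \eqref{eq:regimes} by a factor of up to $\sqrt{m/s}$.

Several ingredients come from earlier work. Our loss is the one used with an exact matrix in \cite{JDV,Jung}. Imputation of predictors is a standard tool for missing data, see, e.g., \cite{CEM}. The calibration step is an instance of indirect inference \cite{GMR}, which is applied to rounded responses in \cite{Zhang}. The role of measurements close to the boundary of their cell is familiar from regression with uniform noise \cite{YN}. A transition between the rates $m^{-1}$ and $m^{-1/2}$ is known for binary responses with exact predictors and small independent noise \cite{KvdG,MM}. Here, the only noise is the quantization error, which is a deterministic function of $A$.

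Section \ref{sec:ps} states the problem, and Section \ref{sec:lp} describes the decoder. Section \ref{sec:ar} proves the upper bound. Section \ref{sec:opt} proves the lower bound and compares the decoder with that of \cite{CFR}. Section \ref{sec:con} concludes.

\section{Problem statement}\label{sec:ps}
A \emph{quantizer} is a non-decreasing map $\R\to\R$ that takes finitely many values on each bounded interval. It acts entrywise on vectors and matrices, and its level sets are called \emph{cells}. A vector is $k$-sparse if it has at most $k$ non-zero entries.

\begin{problem}
Given $Q_A(A)$ and $z=Q(A\alpha)$, where $Q_A$ and $Q$ are quantizers, estimate the $k$-sparse vector $\alpha\in\R^n$.
\end{problem}

\begin{assumption}\label{as:q}
For some $\DA,\Dy>0$ and all $t\in\R$, $|Q_A(t)-t|\le\DA$ and $|Q(t)-t|\le\Dy$.
\end{assumption}

\begin{assumption}\label{as:a}
The entries of $A$ are i.i.d., with mean $0$, variance $1$, and an absolutely continuous density $p$. For some $K$, we have $\E\exp(A_{11}^2/K^2)\le2$ and $\int (p')^2/p\le K^2$.
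\end{assumption}

These assumptions include Gaussian predictors with uniform rounding, the model simulated in \cite{CFR}, after the data are multiplied by $\sqrt m$. The decoder knows $k$, $p$ and the two quantizers. The theorem in \cite{CFR} is instead stated for deterministic matrices and unknown quantizers, so neither set of hypotheses contains the other. Remark \ref{rem:nec} shows that \eqref{eq:regimes} cannot be attained if $Q$ is unknown.

Given a parameter $s\ge k\log(en/k)$, we define
\begin{equation}\label{eq:rate}
\eps(\nu):=\Dy\frac sm+\sqrt{\DA\nu\,(\DA\nu+\Dy)\frac sm},\qquad \nu\ge0 .
\end{equation}
This function is non-decreasing, and $\eps(2\nu)\le2\eps(\nu)$.

We set $q(t):=Q(t)-t$. We denote by $\Sigma$ the set of $k$-sparse unit vectors, and we let $\|w\|_{(k)}:=\max_{u\in\Sigma}|w^Tu|$. By splitting $h$ into blocks of $k$ entries of decreasing magnitude, one obtains the usual inequality
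\begin{equation}\label{eq:block}
|w^Th|\le\|w\|_{(k)}\big(\|h\|_2+\|h\|_1/\sqrt k\big).
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

\section{A linear programming approach}\label{sec:lp}
The decoder has three steps.

\emph{Step 1: resampling.} Draw a matrix $G$, sampling each entry $G_{ij}$ independently from $p$ conditioned on the cell of $Q_A$ that contains $A_{ij}$. This requires only $Q_A(A)$. The pairs $(A_{ij},G_{ij})$ are i.i.d., $G$ has the same law as $A$, and $|G_{ij}-A_{ij}|\le2\DA$. We denote by $A_i,G_i\in\R^n$ the rows of the two matrices, and by $(a,g)$ a generic pair of corresponding rows.

\emph{Step 2: linear programming.} Let $\Phi(t):=\int_0^tQ$, $\hn:=\|z\|_2/\sqrt m$ and $\lambda:=C_1\eps(\hn)/\sqrt k$, where $C_1$ is given by Theorem \ref{th:up}. Let $\xs$ be any solution of
\begin{equation}\label{eq:lp}
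\min_{x\in\R^n}\ \Psi(x):=\frac1m\sum_{i=1}^m\big[\Phi(G_i^Tx)-z_iG_i^Tx\big]+\lambda\|x\|_1\quad\text{s. t. }\ \|x\|_1\le4\sqrt k\,\hn .
\end{equation}

\emph{Step 3: calibration.} Let $\bar x$ be obtained from $\xs$ by keeping $k$ entries of largest magnitude. Define the maps
\[
F(x):=\E[g\,Q(a^Tx)],\qquad F_0(x):=\E[g\,Q(g^Tx)]=\E[a\,Q(a^Tx)],
\]
which do not depend on the data. The estimate $\ha$ is the limit of
\begin{equation}\label{eq:cal}
x^{(0)}=\bar x,\qquad x^{(t+1)}=x^{(t)}-F(x^{(t)})+F_0(\bar x),
\end{equation}
and it is set to $0$ if the limit does not exist.

\begin{result}
Problem \eqref{eq:lp} is equivalent to an LP problem.
\end{result}
\begin{proof}
On the feasible set, $|G_i^Tx|\le M:=4\sqrt k\,\hn\max_{i,j}|G_{ij}|$. For each of the finitely many values $l$ taken by $Q$ on $[-M,M]$, choose $t_l$ with $Q(t_l)=l$. The function $\Phi$ is convex and has slope $l$ on the cell of $t_l$. Hence $\Phi(t)=\max_l\{\Phi(t_l)+l(t-t_l)\}$ on $[-M,M]$. It suffices to introduce one slack variable for each $\Phi(G_i^Tx)$ and one for each $|x_j|$.
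\end{proof}

\begin{remark}
The $i$-th term of the sum in \eqref{eq:lp} has subgradient $(Q(G_i^Tx)-z_i)G_i$, which vanishes when $x$ is consistent with $z_i$. When $\sigma\ll\Dy$, most of these terms vanish near $\alpha$, and this is what improves on least squares. Since $G\ne A$, the solution $\xs$ is biased. Step 3 removes the bias.
\end{remark}

\section{Analysis of robustness}\label{sec:ar}
The following theorem is our main result. Probabilities refer to $A$ and $G$.

\begin{theorem}\label{th:up}
Let Assumptions \ref{as:q} and \ref{as:a} hold. There are positive constants $c_0,C_0,C_1,C$, depending only on $K$, such that the following holds whenever $\DA\le c_0$ and $k\log(en/k)\le s\le c_0m$.
\begin{itemize}
\item[(a)] For each $k$-sparse $\alpha$ with $\|\alpha\|_2\ge C_0\Dy$, with probability at least $1-e^{-s}$,
\begin{equation}\label{eq:main}
\|\ha-\alpha\|_2\le C\eps(\|\alpha\|_2),\qquad \|\ha-\alpha\|_1\le C\sqrt k\,\eps(\|\alpha\|_2).
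\end{equation}
\item[(b)] Let $R\ge C_0\Dy$, and suppose that also $s\ge k\log\frac{mR}{k\Dy}$. With probability at least $1-e^{-s}$, \eqref{eq:main} holds simultaneously for all $k$-sparse $\alpha$ with $C_0\Dy\le\|\alpha\|_2\le R$.
\end{itemize}
\end{theorem}

The proof relies on four lemmas. Throughout, $c_0\le1/16$ is sufficiently small and $C_0\ge8$ is sufficiently large. The other constants do not depend on them. The first lemma shows that the smoothness of $p$ can replace dithering.

\begin{lemma}\label{le:smooth}
Let $x\neq0$, and let $\psi:\R^n\to\R$ be locally Lipschitz, with
$[\psi]:=\E\|\nabla\psi(a)\|_2+K(\E\psi(a)^2)^{1/2}<\infty$.
For every bounded Lipschitz function $f$,
\begin{equation}\label{eq:ibp}
|\E[\psi(a)f'(a^Tx)]|\le\|f\|_\infty[\psi]/\|x\|_2 .
\end{equation}
Moreover, for all $t_1<t_2$,
\begin{equation}\label{eq:smooth}
\left|\E\Big[\psi(a)\frac{Q(a^Tx+t_2)-Q(a^Tx+t_1)}{t_2-t_1}\Big]-\E\psi(a)\right|\le\frac{\Dy[\psi]}{\|x\|_2}.
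\end{equation}
\end{lemma}
\begin{proof}
Let $v=x/\|x\|_2$. The function $f(a^Tx)\psi(a)\prod_jp(a_j)$ belongs to $W^{1,1}(\R^n)$, so its derivative in the direction $v$ has zero integral. This gives
\[
\|x\|_2\,\E[\psi(a) f'(a^Tx)]=-\E\Big[f(a^Tx)\Big(v^T\nabla\psi(a)+\psi(a)\sum_jv_j\frac{p'(a_j)}{p(a_j)}\Big)\Big].
\]
The variables $p'(a_j)/p(a_j)$ are independent and centered, with variance at most $K^2$. Thus \eqref{eq:ibp} follows from the Cauchy--Schwarz inequality. To obtain \eqref{eq:smooth}, take $f(t)=(t_2-t_1)^{-1}\int_{t+t_1}^{t+t_2}q$.
\end{proof}

Let $\xi:=(g-a)/\DA$. Its entries are independent, centered, and bounded by $2$. We call a random variable \emph{admissible} if it has the form $u^Ta+v^T\xi$ with $\|u\|_2,\|v\|_2\le1$. For unit $u$, both $u^Ta$ and $u^Tg$ are admissible. We also define
\[
J_\delta(t):=Q(t+\delta)-Q(t-\delta),\qquad \tau(d,t):=\sqrt{d(d+\Dy)\frac tm}+(d+\Dy)\frac tm .
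\]
The next lemma shows that a perturbation of size $d$ of the input of $Q$ produces an output variance of order at most $d(d+\Dy)$, even if it depends on the input.

\begin{lemma}\label{le:mom}
Let $\|x\|_2\ge\Dy$ and $d>0$. Let $V,W$ be admissible, and set $D:=J_{d(1+|W|)}(a^Tx)$. For all integers $\ell\ge1$,
\begin{equation}\label{eq:mom}
\E|DV|^\ell\le(C\ell)^\ell\,d\,(d+\Dy)^{\ell-1}.
\end{equation}
Further, let $w$ be either $a$ or $g$, let $X$ be a random variable with $|X|\le D$, and let $(X_i,w_i)$, $i\le m$, be i.i.d.\ copies of $(X,w)$. For $t\ge s$, with probability at least $1-e^{-6t}$,
\begin{align}
\Big\|\frac1m\sum_iX_iw_i-\E[Xw]\Big\|_{(k)}&\le C\tau(d,t),\label{eq:dev1}\\
\max_{u\in\Sigma}\frac1m\sum_i|X_i|\,|w_i^Tu|&\le C\big(d+\tau(d,t)\big).\label{eq:dev2}
\end{align}
\end{lemma}
\begin{proof}
We first show that, for a small $c$ and every admissible $V$,
\begin{equation}\label{eq:weight}
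\E\big[J_\delta(a^Tx)e^{cV^2}\big]\le C\delta\qquad\text{for all }\delta>0.
\end{equation}
Let $j_0$ be the first index with $\sum_{j\le j_0}x_j^2\ge\|x\|_2^2/2$. Then also $\sum_{j\ge j_0}x_j^2\ge\|x\|_2^2/2$. We split $V$ into
\[
V_1=u^Ta,\qquad V_2=v_{j_0}\xi_{j_0},\qquad V_3=\sum_{j<j_0}v_j\xi_j,\qquad V_4=\sum_{j>j_0}v_j\xi_j .
\]
By convexity, $e^{cV^2}\le\frac14\sum_{i=1}^4e^{16cV_i^2}$, so we can treat the four terms separately.

For $V_1$, apply \eqref{eq:smooth} with $\psi=e^{16c(u^Ta)^2}$. Since $u^Ta$ is sub-Gaussian, $[\psi]\le C$ for small $c$. For $V_2$, use $|V_2|\le2$ and \eqref{eq:smooth} with $\psi=1$. For $V_3$, condition on $(a_j,g_j)_{j<j_0}$ and apply \eqref{eq:smooth} with $\psi=1$ to the remaining coordinates, absorbing the fixed part of $a^Tx$ into $t_1,t_2$. The conditional mean of $J_\delta(a^Tx)$ is then at most $2\delta(1+\sqrt2K)$, while $\E e^{16cV_3^2}\le C$ by Hoeffding's inequality. The term $V_4$ is symmetric to $V_3$. This proves \eqref{eq:weight}.

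For an integer $l\ge1$, on the event $l-1\le|W|<l$ we have $D\le J_{2ld}(a^Tx)\le4l(d+\Dy)$ and
\[
|V|^\ell\le(C\ell)^{\ell/2}e^{cV^2/2}\le(C\ell)^{\ell/2}e^{-c(l-1)^2/2}\big(e^{cV^2}+e^{cW^2}\big).
\]
Summing over $l$ and using \eqref{eq:weight} with $\delta=2ld$, we get
\[
\E|DV|^\ell\le(C\ell)^{\ell/2}\,d\,(d+\Dy)^{\ell-1}\sum_{l\ge1}l^\ell e^{-c(l-1)^2/2}.
\]
The sum is at most $(C\ell)^{\ell/2}$, which proves \eqref{eq:mom}.

We now use Bernstein's inequality \cite[Theorem 2.10]{BLM}. If $\E|Y|^\ell\le\ell!\,v\,b^{\ell-2}$ for all $\ell\ge2$, the average of $m$ independent copies of $Y$ is within $C(\sqrt{vt/m}+bt/m)$ of $\E Y$, except with probability $2e^{-11t}$. By \eqref{eq:mom}, this applies to $Xw^Tu$ and to $|Xw^Tu|$ for each $u\in\Sigma$, with $v=Cd(d+\Dy)$ and $b=C(d+\Dy)$. Moreover, $\E|Xw^Tu|\le Cd$.

Take a $1/2$-net of the unit sphere of each $k$-dimensional coordinate subspace, with at most $\binom nk5^k\le e^{3s}$ points in total. The maximum of a seminorm over $\Sigma$ is at most twice its maximum over these points. A union bound gives \eqref{eq:dev1} and \eqref{eq:dev2}.
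\end{proof}

The third lemma identifies the vector $\theta$ that the LP estimates, and shows that Step 3 maps it back to the signal.

\begin{lemma}\label{le:cal}
Let $\nu:=\|\beta\|_2\ge C_0\Dy$ and $\mathcal B:=\{x:\|x-\beta\|_2\le\nu/2\}$.
\begin{itemize}
\item[(i)] The maps $F(x)-x$ and $F_0(x)-x$ are $\frac14$-Lipschitz on $\mathcal B$.
\item[(ii)] There is $\theta$ with $F_0(\theta)=F(\beta)$, $\supp\theta\subseteq\supp\beta$ and $\|\theta-\beta\|_2\le4\DA\nu$.
\item[(iii)] If $\|\bar x-\theta\|_2\le\nu/4$, then \eqref{eq:cal} converges, $\supp\ha\subseteq\supp\bar x$, and $\|\ha-\beta\|_2\le2\|\bar x-\theta\|_2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $x$ and $x'=x+dv$ be in $\mathcal B$, with $d>0$ and $\|v\|_2=1$, and let $u$ be a unit vector. We have $F_0(x)-x=\E[a\,q(a^Tx)]$. The function $q_\delta(t):=\delta^{-1}\int_t^{t+\delta}q$ is Lipschitz and bounded by $\Dy$. By \eqref{eq:ibp} with $\psi=(u^Ta)(v^Ta)$,
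\[
\big|\E\big[u^Ta\,\big(q_\delta(a^Tx')-q_\delta(a^Tx)\big)\big]\big|=\Big|\int_0^d\E\big[\psi(a)\,q_\delta'(a^T(x+tv))\big]\,dt\Big|\le\frac{C\Dy}{\nu}\,d .
\]
As $\delta\to0$, $q_\delta\to q$ almost everywhere, and $a^Tx$, $a^Tx'$ have densities. Hence $F_0(x)-x$ is $(C/C_0)$-Lipschitz on $\mathcal B$. Next,
\begin{equation}\label{eq:diff}
u^T(F-F_0)(x)=\DA\,\E[u^T\xi\;Q(a^Tx)].
\end{equation}
We have $|Q(a^Tx')-Q(a^Tx)|\le J_{d(1+|v^Ta|)}(a^Tx)$. By \eqref{eq:mom} with $\ell=1$, the map $F-F_0$ is $C\DA$-Lipschitz on $\mathcal B$. This proves (i).

(ii) We use the following form of Banach's theorem. If $T$ is $\frac14$-Lipschitz on $\mathcal B$ and $\|T(\beta)-\beta\|_2\le3\nu/8$, then $T$ maps $\mathcal B$ into itself, and its iterates converge to a fixed point within distance $\frac43\|T(\beta)-\beta\|_2$ of $\beta$.

Take $T(x)=x-F_0(x)+F(\beta)$. By \eqref{eq:diff} and Cauchy--Schwarz, $\|T(\beta)-\beta\|_2\le2\DA(\nu+\Dy)\le3\DA\nu$. Let $\theta$ be the fixed point. By independence and centering, $F(x)$ and $F_0(x)$ vanish outside $\supp x$. Iterating from $\beta$, we get $\supp\theta\subseteq\supp\beta$.

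(iii) Both $\theta$ and $\bar x$ are in $\mathcal B$. Take $T(x)=x-F(x)+F_0(\bar x)$. Then
\[
\|T(\beta)-\beta\|_2=\|F_0(\bar x)-F_0(\theta)\|_2\le\tfrac54\|\bar x-\theta\|_2\le3\nu/8,
\]
and we conclude as in (ii).
\end{proof}

The last lemma shows that the loss in \eqref{eq:lp}, although piecewise linear, grows quadratically down to the scale $\Dy s/m$. Let
\[
\Gamma_\theta(h):=\frac1m\sum_{i=1}^m\int_0^{G_i^Th}\big[Q(G_i^T\theta+t)-Q(G_i^T\theta)\big]\,dt .
\]
Each term is non-negative, because $Q$ is monotone.

\begin{lemma}\label{le:curv}
There are constants $c_2,C_2>0$ with the following property. Fix $\theta$ with $\|\theta\|_2\ge C_0\Dy/2$, and $r\ge C_2\Dy s/m$. With probability at least $1-e^{-6s}$, we have $\Gamma_\theta(h)\ge c_2r^2$ for all $h$ with $\|h\|_2=r$ and $\|h\|_1\le5\sqrt k\,r$.
\end{lemma}
\begin{proof}
The statement involves only $G$, so we may replace $G$ by $A$. For a unit vector $v$, H\"older's inequality gives
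\[
\E(a^Tv)_+=\tfrac12\E|a^Tv|\ge\tfrac12\big(\E(a^Tv)^4\big)^{-1/2}\ge4b
\]
for a constant $b\in(0,1)$. By the Paley--Zygmund inequality, $\Prob(a^Tv\ge2b)\ge4b^2$. Therefore $\chi(t):=\min\{(t-b)_+,1\}$ satisfies $\E\chi(a^Tv)\ge4b^3$.

Let $\omega_i:=Q(A_i^T\theta+br)-Q(A_i^T\theta)$. By monotonicity of $Q$,
\begin{equation}\label{eq:minor}
\Gamma_\theta(rv)\ge\frac rm\sum_i\omega_i\,\chi(A_i^Tv).
\end{equation}
By \eqref{eq:smooth} with $\psi=\chi(a^Tv)$, and for $C_0$ large,
\begin{equation}\label{eq:mean}
\E[\omega_1\chi(A_1^Tv)]\ge br\big(4b^3-2(1+K)/C_0\big)\ge2b^4r .
\end{equation}

Let $Z$ be the supremum of $\big|\frac1m\sum_i\omega_i\chi(A_i^Tv)-\E[\omega_1\chi(A_1^Tv)]\big|$ over the unit vectors with $\|v\|_1\le5\sqrt k$. Let $\zeta_i$ be independent random signs. We apply symmetrization, and then the contraction principle \cite[Theorem 4.12]{LT} to the $1$-Lipschitz maps $t\mapsto\omega_i\chi(t/\omega_i)$, which vanish at $0$ (and are set to zero if $\omega_i=0$). Together with \eqref{eq:block}, this gives
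\[
\E Z\le24\,\E\Big\|\frac1m\sum_i\zeta_i\omega_iA_i\Big\|_{(k)}\le C\tau(r,s).
\]
The last step integrates the tail bound \eqref{eq:dev1}, which applies since $\omega_i\le J_r(A_i^T\theta)$.

Talagrand's inequality \cite[Theorem 12.5]{BLM} states that, for functions bounded by $B$ and with second moments at most $V$, one has $Z\le2\E Z+C(\sqrt{Vt/m}+Bt/m)$ with probability at least $1-e^{-t}$. Here $0\le\omega_i\le r+2\Dy$, and $\E\omega_i\le Cr$ by \eqref{eq:smooth}. We may thus take $B=r+2\Dy$, $V=CrB$ and $t=6s$, and we obtain $Z\le C\tau(r,s)$.

Finally, $\tau(r,s)=r(\sqrt\delta+\delta)$ with $\delta=(1+\Dy/r)s/m\le c_0+1/C_2$. Hence $Z\le b^4r$ for $c_0$ small and $C_2$ large. By \eqref{eq:minor} and \eqref{eq:mean}, the claim holds with $c_2=b^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
Since $s\le c_0m$, the restricted isometry property of sub-Gaussian matrices \cite[Theorem 9.2]{FR} gives, with probability at least $1-e^{-3s}$,
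\begin{equation}\label{eq:rip}
\tfrac34\sqrt m\le\|Au\|_2,\ \|Gu\|_2\le\tfrac54\sqrt m\qquad\text{for all }u\in\Sigma .
\end{equation}
Fix a $k$-sparse $\beta$ with $\nu:=\|\beta\|_2\ge C_0\Dy$. Let $\theta$ be given by Lemma \ref{le:cal}, and set $\eps:=\eps(\nu)$ and $\eta:=\Dy(k/m)^2$. We say that $\alpha$ is \emph{close to} $\beta$ if $\alpha$ and $\alpha-\beta$ are $k$-sparse and $\|\alpha-\beta\|_2\le\eta$. We show that, under \eqref{eq:rip} and outside three events of probability at most $e^{-6s}$ each, \eqref{eq:main} holds for all $\alpha$ close to $\beta$.

\emph{The subgradient at $\theta$.} We write $S:=\frac1m\sum_i(Q(G_i^T\theta)-z_i)G_i=S'+S''$, where
\[
S'=\frac1m\sum_i\big(Q(G_i^T\theta)-Q(A_i^T\beta)\big)G_i,\qquad S''=\frac1m\sum_i\big(Q(A_i^T\beta)-Q(A_i^T\alpha)\big)G_i .
\]
The mean of $S'$ is $F_0(\theta)-F(\beta)=0$. Moreover, $g^T\theta-a^T\beta=a^T(\theta-\beta)+\DA\xi^T\theta$ is $4\DA\nu$ times an admissible variable. By \eqref{eq:dev1}, outside a first event,
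\[
\|S'\|_{(k)}\le C\tau(4\DA\nu,s)\le C\eps .
\]
To bound $S''$, let $d=\Dy k/m$. Considering the cases $|t'-t|\le d$ and $|t'-t|>d$, we see that
\[
|Q(t')-Q(t)|\le J_d(t)+(1+2\Dy/d)\,|t'-t|\qquad\text{for all }t,t'.
\]
We apply \eqref{eq:dev2} to $X=J_d(a^T\beta)$, which does not depend on $\alpha$. For the other term we use Cauchy--Schwarz and \eqref{eq:rip}. Outside a second event, for all $\alpha$ close to $\beta$,
\[
\|S''\|_{(k)}\le C\big(d+\tau(d,s)\big)+\frac{3m}k\cdot2\eta\le C\Dy\frac sm .
\]
In conclusion, $\|S\|_{(k)}\le C_3\eps$ for a constant $C_3$. We set $C_1:=4C_3$.

\emph{The error of the LP.} By \eqref{eq:rip} and $\nu\ge8\Dy$, we have $\nu/2\le\hn\le2\nu$. Hence $\theta$ is feasible for \eqref{eq:lp}, and
\[
2\|S\|_{(k)}\le\lambda\sqrt k\le2C_1\eps .
\]
As $\theta$ is $k$-sparse, $\|\theta+h\|_1-\|\theta\|_1\ge\|h\|_1-2\sqrt k\|h\|_2$. Using \eqref{eq:block}, we obtain
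\begin{equation}\label{eq:basic}
\begin{split}
\Psi(\theta+h)-\Psi(\theta)&=\Gamma_\theta(h)+S^Th+\lambda\big(\|\theta+h\|_1-\|\theta\|_1\big)\\
&\ge\Gamma_\theta(h)+\frac\lambda2\big(\|h\|_1-5\sqrt k\|h\|_2\big).
\end{split}
\end{equation}
Let $r:=\max\{C_2,6C_1/c_2\}\,\eps$. The third event is that the conclusion of Lemma \ref{le:curv} fails for $\theta$ and $r$.

Suppose that $\|\xs-\theta\|_2\ge r$. By convexity, there is $h$ with $\|h\|_2=r$ and $\Psi(\theta+h)\le\Psi(\theta)$. Since $\Gamma_\theta\ge0$, \eqref{eq:basic} gives $\|h\|_1\le5\sqrt k\,r$. Then Lemma \ref{le:curv} and \eqref{eq:basic} give $c_2r^2\le\Gamma_\theta(h)\le5C_1\eps r$, which contradicts the choice of $r$. Therefore
\begin{equation}\label{eq:lperr}
\|\xs-\theta\|_2<r .
\end{equation}

\emph{Calibration.} The vector $\bar x$ is a best $k$-sparse approximation of $\xs$, so $\|\bar x-\theta\|_2\le2r$. Since $\eps\le3\nu\sqrt{c_0}$, we have $2r\le\nu/4$ for $c_0$ small. By Lemma \ref{le:cal}(iii),
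\[
\|\ha-\alpha\|_2\le4r+\eta\le C\eps(\|\alpha\|_2).
\]
The $\ell_1$ bound follows because $\ha-\alpha$ is $2k$-sparse.

\emph{Conclusion.} For (a), take $\beta=\alpha$. For (b), take a maximal $\eta$-separated subset of $\{x:C_0\Dy\le\|x\|_2\le R\}$ in each $k$-dimensional coordinate subspace. Every $\alpha$ in (b) is close to one of these points. Their number is at most
\[
\binom nk\Big(\frac{3R}\eta\Big)^k\le e^s\Big(\frac{mR}{k\Dy}\Big)^{2k}\le e^{3s}.
\]
In both cases, the failure probability is at most $4e^{-3s}\le e^{-s}$.
\end{proof}

\begin{remark}
If $A$ is Gaussian and $Q$ rounds to the nearest multiple of $2\Dy$, Step 3 can often be replaced by a rescaling. Let $\kappa:=\E[a_1g_1]\in[1-2\DA^2,1]$, and let $\rho$ be the $\ell_2$ norm of $\alpha$ after deleting an entry of largest magnitude. On the event of part (a),
\[
\|\xs/\kappa-\alpha\|_2\le C\eps(\|\alpha\|_2)+C\sqrt k\,\Dy\,e^{-\rho^2/\Dy^2}.
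\]
Indeed, $F(\alpha)-F_0(\kappa\alpha)=\E[g\,q(a^T\alpha)]-\E[g\,q(\kappa g^T\alpha)]$ is $k$-sparse. To bound its $j$-th entry, condition on $(a_j,g_j)$. The argument of each $q$ is then Gaussian, with standard deviation at least $\rho/2$. By the expansion $q(t)=\sum_{l\ge1}(-1)^l\frac{2\Dy}{\pi l}\sin(\pi lt/\Dy)$ and by $|q|\le\Dy$, its conditional mean is at most $C\Dy e^{-\rho^2/\Dy^2}$ in absolute value. Lemma \ref{le:cal}(i) gives $\|\theta-\kappa\alpha\|_2\le\frac43\|F(\alpha)-F_0(\kappa\alpha)\|_2$, and \eqref{eq:lperr} completes the argument.
\end{remark}

\begin{remark}
Step 3 need not be performed exactly. It is a contraction with factor $1/4$, and it starts within distance $4\DA\nu+C\eps\le C\sqrt m\,\eps$ of its limit. Hence $O(\log m)$ iterations suffice, and an error of size $\eps$ in each evaluation of $F$ or $F_0$ changes the output by $O(\eps)$. These expectations involve only $k$ coordinates, and an average of $N$ simulated samples has mean square error at most $Ck\nu^2/N$. At any fixed confidence level, the number of samples is thus polynomial in $m$ and $\nu/\Dy$.
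\end{remark}

\begin{remark}\label{rem:nec}
Neither the knowledge of $Q$ nor the lower bound on $\|\alpha\|_2$ can simply be dropped. Let $Q'$ round to the nearest multiple of $\Dy$. For $0<\delta<1$, let $Q''(t)=Q'(t-\operatorname{clip}(\delta t))$, where clip truncates at $\pm\Dy/2$. Both quantizers satisfy Assumption \ref{as:q}, and $Q''(A\alpha/(1-\delta))=Q'(A\alpha)$ whenever $\frac{\delta}{1-\delta}\|A\alpha\|_\infty\le\Dy/2$. With high probability, $\|A\alpha\|_\infty\le C\|\alpha\|_2\sqrt{\log m}$. A decoder that does not know $Q$ therefore has worst-case error at least $c\Dy/\sqrt{\log m}$. Similarly, under rounding, a vector of norm $c\Dy/\sqrt{\log m}$ yields $z=0$ with high probability.
\end{remark}

\section{Analysis of optimality}\label{sec:opt}
In this section, $A$ has i.i.d.\ $\mathcal N(0,1)$ entries, and $Q_A$ and $Q$ round to the nearest multiple of $2\DA$ and $2\Dy$, respectively. All constants are absolute. We first show that Theorem \ref{th:up} cannot be improved, even if the signs of $\alpha$ are known.

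\begin{theorem}\label{th:low}
Let $k\ge4$, $n\ge Ck$, $s=k\log(en/k)\le m$, $\DA\le1$ and $R\ge\Dy$. Let $\ell\in\{1,2\}$. For every estimator $\ha$ based on $(Q_A(A),z)$, possibly randomized, there is a non-negative $k$-sparse $\alpha$ with $R/2\le\|\alpha\|_2\le R$ such that
\[
\Prob\Big(\|\ha-\alpha\|_\ell\ge c\,k^{1/\ell-1/2}\,\eps(R)\Big)\ge\frac12 .
\]
\end{theorem}
\begin{proof}
\emph{Reduction to one row.} Let $k'=k-3$. By the sparse Varshamov--Gilbert lemma \cite[Lemma 4.14]{RH}, there are $N$ vectors in $\{0,1\}^{n-3}$, each with $k'$ ones, at pairwise Hamming distance at least $k'/2$, with $\log N\ge\frac{k'}8\log(1+\frac{n-3}{2k'})$. In particular, $\log N\ge\max\{cs,4\log2\}$. We normalize them to unit vectors $v$, and we set
\[
\alpha_v:=(R/3,\,R/3,\,R/3,\ \eta v),\qquad \eta:=c_3\,\eps(R),
\]
where $c_3$ is small. Since $\eps(R)\le3R$, we have $R/2\le\|\alpha_v\|_2\le R$. The pairwise $\ell_\ell$ distances are at least $k^{1/\ell-1/2}\eta/4$.

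We reveal to the estimator the exact columns $4,\dots,n$ of $A$. One row of data then consists of $a'=(a_4,\dots,a_n)$, of $\bar a=Q_A(a_1,a_2,a_3)$, and of
\[
Z=Q(Y+\eta\gamma),\qquad\text{where }\ Y:=\tfrac R3(a_1+a_2+a_3),\quad \gamma:=v^Ta'\sim\mathcal N(0,1).
\]
The laws of $a'$ and of $(\bar a,Z)$ do not depend on $v$. The Kullback--Leibler divergence of the law of the row from the product of these two laws is the mutual information $I:=I(\gamma;Z\mid\bar a)$. Hence the data carry at most $mI$ nats about a uniformly chosen $v$. With $\sigma:=\DA R$, we claim that
\begin{equation}\label{eq:info}
I\le C\min\Big\{\frac\eta\Dy,\ \frac{\eta^2}{\sigma(\sigma+\Dy)}\Big\}.
\end{equation}
The quantity $\eps(R)$ is at most twice one of the two terms in \eqref{eq:rate}. Thus \eqref{eq:info} gives $mI\le Cc_3s\le\frac14\log N$ for small $c_3$. By Fano's inequality, any guess of $v$ is wrong with probability at least $1-(mI+\log2)/\log N\ge1/2$, and the theorem follows.

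It remains to prove \eqref{eq:info}. Let $\mathcal T$ be the set of thresholds of $Q$, whose spacing is $2\Dy$. By unimodality, any Gaussian density $\varphi$ with variance at least $\Dy^2/3$ satisfies
\begin{equation}\label{eq:period}
\sum_{t\in\mathcal T}\varphi(t+x)\le\frac1{2\Dy}+\max\varphi\le\frac C\Dy\qquad\text{for all }x\in\R .
\end{equation}

\emph{First bound.} As $\gamma$ is independent of $(\bar a,Y)$, we have $I\le H(Z\mid Y)$. Almost surely, $Z$ is determined by the indicators of the events $Y+\eta\gamma>t$, $t\in\mathcal T$. Let $h_2$ be the binary entropy, and $\varphi$ the density of $Y$. By subadditivity of entropy and \eqref{eq:period},
\[
I\le\eta\int_\R h_2\big(\Prob(\gamma>x)\big)\sum_{t\in\mathcal T}\varphi(t-\eta x)\,dx\le\frac{C\eta}\Dy .
\]

\emph{Second bound.} Given $\bar a$, the variable $Y$ has a density $f_{\bar a}$ supported on a closed interval of length $2\sigma$. We first bound its Fisher information $\mathcal J(\bar a):=\int(f_{\bar a}')^2/f_{\bar a}$.

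The variables $(a_j-\bar a_j)/\DA$, $j\le3$, are conditionally independent, with densities $f_j$ on $[-1,1]$. On this interval, $|(\log f_j)'|\le L:=\max_j|\bar a_j|+1$, so that $e^{-2L}/2\le f_j\le e^{2L}/2$. Let $f=f_1*f_2*f_3$. By comparison with uniform densities,
\[
f(t)\ge c\,e^{-6L}(3-|t|)_+^2,\qquad (f_2*f_3)(t)\le e^{4L}(2-|t|)_+/4 .
\]
The distributional derivative of $f_1$ is a measure on $[-1,1]$ of total variation at most $e^{2L}+L$. Hence $f$ is continuously differentiable and $|f'(t)|\le e^{6L}(3-|t|)_+$. It follows that $\int(f')^2/f\le Ce^{18L}$. The density $f_{\bar a}$ is a translate of $f$ dilated by $\sigma/3$, so
\begin{equation}\label{eq:fisher}
\mathcal J(\bar a)\le C\sigma^{-2}\exp\big(18(|a_1|+|a_2|+|a_3|)\big).
\end{equation}

We now pass from Fisher information to mutual information, as in \cite{Aras}, through the Gaussian logarithmic Sobolev inequality \cite[Theorem 5.4]{BLM}. For a smooth $\pi\ge0$, it states that
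\[
\operatorname{Ent}\pi(\gamma):=\E\Big[\pi(\gamma)\log\frac{\pi(\gamma)}{\E\pi(\gamma)}\Big]\le\frac12\,\E\frac{\pi'(\gamma)^2}{\pi(\gamma)},
\]
with $0/0=0$. For each cell $U$ of $Q$, let $\pi_U(t):=\int_Uf_{\bar a}(x-\eta t)\,dx$. Given $\bar a$, the mutual information between $\gamma$ and $Z$ equals $\sum_U\operatorname{Ent}\pi_U(\gamma)$.

By Cauchy--Schwarz, $\sum_U\pi_U'(t)^2/\pi_U(t)\le\eta^2\mathcal J(\bar a)$. Moreover, this sum is zero unless $\supp f_{\bar a}+\eta t$ meets $\mathcal T$. Since $Y\in\supp f_{\bar a}$, we obtain
\[
I\le\frac{\eta^2}2\,\E\big[\mathcal J(\bar a)\,\mathbf 1\{\operatorname{dist}(Y+\eta\gamma,\mathcal T)\le2\sigma\}\big].
\]
The exponential in \eqref{eq:fisher}, multiplied by the $\mathcal N(0,I_3)$ density, is at most $C$ times the $\mathcal N(0,2I_3)$ density. Therefore, by \eqref{eq:period},
\[
I\le\frac{C\eta^2}{\sigma^2}\,\Prob\big(\operatorname{dist}(\sqrt2\,Y+\eta\gamma,\mathcal T)\le2\sigma\big)\le\frac{C\eta^2}{\sigma^2}\min\Big\{1,\frac\sigma\Dy\Big\}.
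\]
This proves \eqref{eq:info}.
\end{proof}

Theorems \ref{th:up}(a) and \ref{th:low} match up to constants, which establishes \eqref{eq:regimes}. The uniform bound in Theorem \ref{th:up}(b) matches as well if $m\le n$ and $R/\Dy$ is at most a fixed power of $en/k$. Otherwise it is optimal up to a logarithmic factor.

As a consequence, the accuracy achievable with an exact matrix is retained precisely when $\DA\lesssim(s/m)\,\Dy/\|\alpha\|_2$. Relative to their standard deviations, the entries of $A$ then need about $\log_2(m/s)$ more bits than the entries of $y$.

We finally show that the gain over \cite{CFR} requires a different decoder. The LP in \cite{CFR} is
\begin{equation}\label{eq:cfr}
\min_{x\ge0}\|x\|_1\quad\text{s. t. }\ \|Q_A(A)x-z\|_\infty\le\Dy+\DA\|x\|_1 .
\end{equation}

\begin{result}\label{re:floor}
Let $m\ge2$ and $k\ge16\log m$, and let $\alpha\ge0$ have $k$ equal non-zero entries. With probability at least $1-4/m$, every solution $x$ of \eqref{eq:cfr} satisfies
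\[
\|x-\alpha\|_1\ge t\,\|\alpha\|_1,\qquad t:=\min\Big\{\frac12,\ \frac\DA8\sqrt{\frac k{\log m}}\Big\}.
\]
\end{result}
\begin{proof}
Let $\nu=\|\alpha\|_2$ and $\Lambda=2\sqrt{\log m}\le\sqrt k/2$. The entries of $Q_A(A)-A$ are independent, symmetric, and bounded by $\DA$. By the Gaussian and Hoeffding tail bounds, $\|A\alpha\|_\infty\le\Lambda\nu$ and $\|(Q_A(A)-A)\alpha\|_\infty\le\Lambda\DA\nu$ with probability at least $1-4/m$. Since $t\Lambda\le(1-t)\DA(\sqrt k-\Lambda)$, on this event
\[
\|Q_A(A)(1-t)\alpha-z\|_\infty\le\Dy+t\Lambda\nu+(1-t)\Lambda\DA\nu\le\Dy+\DA(1-t)\|\alpha\|_1 .
\]
Thus $(1-t)\alpha$ is feasible, and $\|x\|_1\le(1-t)\|\alpha\|_1$.
\end{proof}

For these vectors, if $\Dy\le\DA\|\alpha\|_2$, Theorem \ref{th:up} gives a relative $\ell_1$ error of at most $C\DA\sqrt{k\log(en/k)/m}$. When $t<1/2$, this is smaller than the actual error of \eqref{eq:cfr} by a factor of order at least $\sqrt{m/(\log m\,\log(en/k))}$.

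\begin{remark}
The bound $T$ in \cite[Theorem 1]{CFR} does not depend on $\alpha$, and for $\DA>0$ it needs a correction. Suppose that the quantization errors happen to vanish and that the columns of $A$ have norm at most $\rho$. Then $(1-t)\alpha$ is feasible for \eqref{eq:cfr} with $t=\DA/(\rho+\DA)$. The error is thus at least $t\|\alpha\|_1$, which is unbounded in $\alpha$. The discrepancy arises because the proof in \cite{CFR} describes the feasible set through the true matrix $A$. We do not use that theorem.
\end{remark}

\section{Conclusions}\label{sec:con}
We have determined, up to constants, the minimax error of sparse linear regression with rounded Gaussian predictors and rounded measurements. It has three regimes, and in the intermediate one it depends on the geometric mean of the two quantization errors. A calibrated linear program attains this error with a number of measurements of order $k\log(en/k)$, for smooth sub-Gaussian predictors and arbitrary monotone quantizers with bounded error. Correlated predictors, saturating or very coarse quantizers, and adaptation to an unknown sparsity level are not covered by our analysis.

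\end{document}
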